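# Counterfactual Probabilities from Temporal Persistence: Thresholds, Rates and Applications

Claude

*Autonomous unpublished manuscript*

## Abstract

A distribution on the observables generally bounds a counterfactual probability without determining it. Balke and Pearl traced this to the absence of a model of temporal persistence. This paper determines how much persistence is needed.

We consider finite-valued variables observed repeatedly on the same units, without carry-over effects. The unobserved factors are fresh noise and a state, of arbitrary dimension, that may confound every variable. The state undergoes arbitrary updates. The numbers of updates between occasions are independent of each other and of the updates' content, with a known generating function $\varphi$. Let $\omega$ be the probability that planar Brownian motion from the origin reaches the unit circle before touching the image of the closed unit disc under $\varphi$.

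If $\omega>0$, the tight counterfactual bounds are those that would hold had the state been measured. When the state determines a binary response to a randomized binary treatment, the minimax error for the probability of benefit from $n$ units is $n^{-\omega/2+o(1)}$. If the state is known only to stay unchanged with probability at least $\rho$, identification of this probability is guaranteed exactly when $\rho>1/2$, and the exponent is then $1-1/(2\rho)$. If the state jumps at rate at most $\lambda$ per sampling interval, it is guaranteed exactly when $\lambda<\pi$. We give applications to self-selected treatment and to liability.

## 1 INTRODUCTION

A counterfactual query asks what would have happened to a given unit, on a given occasion, under a different action. No experiment tries two actions on one occasion. The nearest substitute is to try the second action later, when the unit may have changed.

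Consider the party example of [Balke and Pearl, 1994]. Bob attends 90% of the parties that Ann attends and misses 90% of those she misses. Tonight both are absent. Would Bob have come if Ann had? The answer lies between $8/9$ and $1$, depending on why he sometimes deviates. Balke and Pearl observed that a Bayesian network cannot settle the matter because it does not say what persists.

If Bob's disposition never changed, watching several parties would reveal it. If it were redrawn for every party, this would add nothing. The case of interest lies between: his disposition depends on unknown factors that last for a while and then change in unknown ways. Here the reading of counterfactuals as predictions under persistence [Pearl, 2000] meets the objection that they have no empirical content [Dawid, 2000]. Work on single-occasion data has sharpened the bounds and their computation [Tian and Pearl, 2000, Mueller et al., 2021, Zaffalon et al., 2023], but does not address this case.

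We assume that there is no carry-over between occasions, and that a random clock of known distribution governs *when* the lasting factors change. Nothing is assumed about what they are or what they change into. One number $\omega$, computed from the clock, then controls the problem.

1. If $\omega>0$, repeated observation gives the same bounds as measuring the lasting factors.
2. If those factors determine a binary response to a randomized binary action, the optimal error exponent for the probability of benefit is $\omega/2$.
3. In that setting, the thresholds for identification are a probability $1/2$ of staying unchanged in discrete time, and $\pi$ jumps per sampling interval in continuous time.

The closest identification results concern hidden Markov models. Finite-state models are identified when the transition matrix is ergodic and of full rank and the emission distributions are distinct [Alexandrovich et al., 2016]; see also [Gassiat et al., 2016]. Results for general state spaces assume additive noise [Gassiat et al., 2020] or injective observation operators [Hu and Shum, 2012]. Here the state space and the emission distributions are unrestricted, and the observations may be binary.

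Three ingredients are borrowed. Extrapolation to lag zero appears, for linear models, in [Heise, 1969]. Observable operators are from [Jaeger, 2000]. The combination of duality and complex analysis follows work on population recovery [Polyanskiy et al., 2017], in the tradition of [Donoho and Liu, 1991].

Section 2 fixes notation. Section 3 derives the tight bounds, and Section 4 proves the thresholds and rates. Sections 5 and 6 treat self-selected treatment and liability.

## 2 NOTATION

Let $X$ be the finite-valued vector of variables observed on one occasion. Following [Balke and Pearl, 1994], each variable has a *response function*, which maps the values of its parents to its own value. The vector $\mathbf r$ of response functions determines $X$ and all its counterfactual values. An asterisk marks a counterfactual value and a hat marks a forced one, so a query with observations $o$ is written $P(c^*\mid\hat a^*,o)$.

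The causal assumptions for one occasion specify a compact set $\mathcal Q$ of distributions of $\mathbf r$. For a complete model, $\mathcal Q$ consists of the product distributions. Confounding, randomization and monotonicity can be expressed in the same way.

Each $q\in\mathcal Q$ induces a distribution $p(q)$ of $X$, which we call its *table*. It also induces a value $J(q)=P(c^*,o\mid\hat a^*)$, which is linear in $q$. The Balke–Pearl procedure computes

$$
\underline J(p)=\min_{q\in\mathcal Q:\,p(q)=p}J(q),\qquad
\overline J(p)=\max_{q\in\mathcal Q:\,p(q)=p}J(q). \tag{1}
$$

Markov kernels act on bounded measurable functions with the supremum norm. For a measure $\mu$, we write $\mu f=\int f\,d\mu$.

## 3 BOUNDS FROM PERSISTENCE

### 3.1 PERSISTENT FUNCTIONAL MODELS

A unit is observed on occasions $t=0,1,2,\ldots$. A *clock* is a nonconstant probability generating function $\varphi$. A *model with clock $\varphi$* has three parts.

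1. A Markov chain $W_0,W_1,\ldots$ on any standard Borel space, with any initial distribution $\mu$ and any kernel $Q$.
2. Update counts $N_0=0,N_1,\ldots$, independent of the chain, whose increments are independent with generating function $\varphi$. The *state* on occasion $t$ is $U_t=W_{N_t}$.
3. A measurable map $u\mapsto q_u\in\mathcal Q$. Given the states, the vectors $\mathbf r_t$ are independent with distributions $q_{U_t}$, and $\mathbf r_t$ generates the observation $X_t$.

Values observed or forced on one occasion do not affect other occasions. The Markov property in part 1 is no restriction, since $W_k$ may record its own history. Stationarity is not assumed. The restrictions in $\mathcal Q$ hold only conditionally on the state, which may therefore be a common cause of all the variables.

The states form a Markov chain with kernel $T=\varphi(Q)$. Two clocks require only a limit on the speed of change:

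- **The Bernoulli clock**, $\varphi(w)=\rho+(1-\rho)w$ with $0\le\rho<1$, gives exactly the chains that remain in each state with probability at least $\rho$.
- **The Poisson clock**, $\varphi(w)=e^{\lambda(w-1)}$ with $\lambda>0$, gives the Markov jump processes with jump rates at most $\lambda$, sampled at unit intervals.

Write $p_u=p(q_u)$, and let $\mathbf p_t=p_{U_t}$ be the unobserved table in force on occasion $t$. The data contain a single draw from each $\mathbf p_t$.

### 3.2 THE PERSISTENCE INDEX

Let $K=\{\varphi(w):|w|\le1\}$, a compact subset of the closed unit disc. Start a planar Brownian motion at the origin and define the *persistence index*

$$
\omega=P(\text{the path reaches the unit circle strictly before }K). \tag{2}
$$

We use two standard facts [Ransford, 1995, Mörters and Peres, 2010].

The first is the *two-constants theorem*. Let $F$ be analytic near the closure of a bounded open set containing $0$. Suppose that $|F|\le a$ on a part of the boundary through which the path exits with probability $h$, and that $|F|\le b$ on the rest. Then

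$$
|F(0)|\le a^h b^{1-h}. \tag{3}
$$

The second is that planar Brownian motion almost surely makes closed loops around its starting point in every initial time interval. Consequently, when started in the closure of a connected open set, it enters that set immediately.

For the Bernoulli clock, $K$ is the disc with diameter $[2\rho-1,1]$. If $\rho\le1/2$, it contains the origin and $\omega=0$. Otherwise consider $\operatorname{Re}\,1/(1-\zeta)$, which is bounded and harmonic between the two circles. It equals $1$ at the origin. Apart from the point $1$, it equals $1/2$ on the unit circle and $1/(2-2\rho)$ on $\partial K$. Hence $1=\omega/2+(1-\omega)/(2-2\rho)$, or

$$
\omega=2-1/\rho\qquad(\rho>1/2). \tag{4}
$$

For the Poisson clock with $\lambda<\pi$, the set $K$ misses the segment $[-1,0]$, so $\omega>0$. For $\lambda\ge\pi$, it contains the circle of radius $e^{-\lambda}$, so $\omega=0$.

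We will approximate $K$ from outside and from inside. For $\eta>0$, let $\omega^\eta$ be the probability of reaching $|\zeta|=1+\eta$ before coming within distance $\eta$ of $K$. For $0<s<1$, let $K_s=\{\varphi(w):|w|\le s\}$, and let $\omega_s$ be the probability of reaching $|\zeta|=\varphi(s)$ strictly before $K_s$. Since $K_s$ has interior points inside that circle, $\omega_s<1$.

**Lemma 1.** *We have $\liminf_{\eta\downarrow0}\omega^\eta\ge\omega$ and $\limsup_{s\uparrow1}\omega_s\le\omega$.*

*Proof.* On the event in (2), the path has kept a positive distance from $K$ when it reaches the unit circle, and it then enters the exterior immediately. Almost surely, therefore, the event defining $\omega^\eta$ holds for all small $\eta$.

Off the event in (2), the path almost surely meets $K$ strictly before the unit circle. Indeed, either $\varphi(0)=0$ and the path starts in $K$, or $\varphi(0)>0$ and $K$ meets the circle only at $1$. Now $K$ is the closure of the connected open set $\varphi(\{|w|<1\})$, so the path enters this open set before reaching the circle. The event defining $\omega_s$ then fails for all $s$ close to $1$. Fatou's lemma gives both claims. ∎

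### 3.3 CONTINUATION TO LAG ZERO

Let $M_x$ be multiplication by the function $u\mapsto p_u(x)$. A *moment* is the expectation of a finite product of entries of the tables $\mathbf p_t$. Every moment has the form $m=\mu A1$, where $A$ is a word in $T$ and the $M_x$. For example,

$$
E[\mathbf p_0(x)\,\mathbf p_0(x')\,\mathbf p_1(x'')]=\mu M_xM_{x'}TM_{x''}1 .
$$

If every $M_x$ is followed by a $T$, the moment is the probability of an observable event. Adjacent factors $M_xM_{x'}$ are the difficulty, because they call for two draws on one occasion.

Fix a word with $k\ge1$ multiplication factors. Replace each $M_x$ by $M_xV(\zeta)$, where

$$
V(\zeta)=T(T-\zeta I)^{-1},
$$

and call the resulting scalar $G(\zeta)$. For $|\zeta|>1$ we have $V(\zeta)=-\sum_{j\ge1}\zeta^{-j}T^j$. Thus

$$
G(\zeta)=(-1)^k\sum_{j\ge k}g_j\zeta^{-j}, \tag{5}
$$

where $g_j$ is a sum of at most $j^{k-1}$ probabilities of observable events. These events do not depend on the model, and they involve only the first $j+O(1)$ occasions. Write $\|g\|_\eta=\sum_j(1+\eta)^{-j}|g_j|$.

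**Lemma 2.** *Fix a moment and a number $0<\omega'<\omega$. There are $\eta>0$ and $C$ such that any two models with clock $\varphi$ satisfy*

$$
|m-\tilde m|\le C\,\|g-\tilde g\|_\eta^{\,\omega'}. \tag{6}
$$

*The constants do not depend on the state spaces.*

*Proof.* Consider the Banach algebra of power series with absolutely summable coefficients. By Wiener's lemma, an element is invertible if it has no zero in the closed unit disc. Hence $\zeta\mapsto\varphi/(\varphi-\zeta)$ is an analytic map from $\mathbb C\setminus K$ into this algebra.

Substituting $Q$ for the variable is a homomorphism of norm at most one. So $V$ and $G$ are analytic off $K$, and on each compact subset of $\mathbb C\setminus K$ they are bounded uniformly over all models. Since $\omega>0$, the origin is outside $K$. There $V(0)=I$ and $G(0)=m$.

By Lemma 1, choose $\eta$ with $\omega^\eta\ge\omega'$. Apply (3) to $G-\tilde G$ on

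$$
\{\zeta:|\zeta|<1+\eta,\ \operatorname{dist}(\zeta,K)>\eta\}.
$$

On the outer circle this function is at most $\|g-\tilde g\|_\eta$ in modulus, by (5). On the rest of the boundary it is bounded by a constant. This proves (6) when $\|g-\tilde g\|_\eta\le1$. The other case follows from $|m-\tilde m|\le1$. ∎

The same variable $\zeta$ is used in every gap of the word. For this reason the exponent does not deteriorate with the degree of the moment.

**Theorem 1.** *If $\omega>0$, two models with clock $\varphi$ that give the same distribution to $(X_t)_{t\ge0}$ give the same distribution to $(\mathbf p_t,X_t)_{t\ge0}$.*

*Proof.* By Lemma 2 all moments agree. The tables lie in a compact simplex, so the Stone–Weierstrass theorem shows that their finite-dimensional distributions agree. Given the tables, the $X_t$ are independent with distributions $\mathbf p_t$. ∎

### 3.4 TIGHT BOUNDS

Consider a query about occasion $t$. Besides the observation $o$ on that occasion, allow any event $e$ concerning the unit's record on other occasions, with $P(o,e)>0$.

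**Theorem 2.** *Suppose that $\omega>0$ and that the observed process comes from a model with clock $\varphi$. Over all such models with the same observed distribution, the values of $P(c^*\mid\hat a^*,o,e)$ form exactly the interval*

$$
\left[\frac{E[\underline J(\mathbf p_t)\,1_e]}{P(o,e)},\ 
\frac{E[\overline J(\mathbf p_t)\,1_e]}{P(o,e)}\right]. \tag{7}
$$

*Both endpoints are determined by the observed distribution.*

*Proof.* Given the states, $\mathbf r_t$ is independent of $e$. The query therefore equals $E[J(q_{U_t})1_e]/P(o,e)$, which lies in (7). By Theorem 1, the endpoints are the same in every compatible model.

The programs (1) optimize a continuous function over the compact fibers of a continuous map. They therefore have Borel minimizers and maximizers [Brown and Purves, 1973]. In any compatible model, replace each $q_u$ by the minimizer for $p_u$. The observed process is unchanged, and the lower endpoint is attained. The upper endpoint is treated in the same way.

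For an intermediate value, add to the state an independent biased coin that never changes, and let it select between the two choices. ∎

The interval (7) is what one would obtain by measuring $U_t$, applying the Balke–Pearl procedure within each stratum, and averaging.

In the party example, suppose that the state determines Bob's response function, and that Ann may either attend or stay away in every state. Then $\underline J=\overline J$ on all tables that occur, and the query has a unique answer. Given the clock and the absence of other confounding, this supposition can itself be checked. It says that almost surely $\mathbf p_t(a)>0$ and $\mathbf p_t(b\mid a)\in\{0,1\}$, and Theorem 1 identifies the distribution of $\mathbf p_t$.

## 4 THRESHOLDS AND RATES

We now show that $\omega$ marks the limit of what any method can achieve.

In the *binary experiment*, an action $a\in\{a_0,a_1\}$ is chosen by a fair coin on each occasion. The outcome $b\in\{b_0,b_1\}$ is given by a response function $r$ that is determined by the state. In the Balke–Pearl numbering, $r=0$ and $r=3$ are the constant functions, $r=1$ follows the action, and $r=2$ opposes it. The target is the probability of benefit on the first occasion,

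$$
\theta=P(r=1\text{ on occasion }0)=4\,E[\mathbf p_0(a_0,b_0)\,\mathbf p_0(a_1,b_1)]. \tag{8}
$$

The same reasoning applies to any finite sets of actions and outcomes. If actions are uniformly randomized and the state determines the response function, then the probability of any finite conjunction of counterfactual responses is a known multiple of a moment.

### 4.1 TWO MODELS THAT ARE HARD TO DISTINGUISH

Let $\chi(r)=1$ for $r\in\{1,2\}$ and $\chi(r)=-1$ for $r\in\{0,3\}$. Take a real summable sequence $(C_k)_{k\ge0}$, a distribution $(\nu_k)_{k\ge1}$, and $\beta>0$ such that

$$
\beta\,|C_{k-1}-C_k|\le\nu_k\qquad(k\ge1). \tag{9}
$$

A state is a pair $(r,k)$, consisting of a response function and a counter. Each update lowers the counter by one. When the counter runs out, the chain enters an absorbing state with response function $0$. The two models differ only in their initial distributions:

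$$
\mu^\pm(r,k)=\tfrac14\big[\nu_k\pm\chi(r)\,\beta\,(C_{k-1}-C_k)\big].
$$

Let $\ell=\min\{t:N_t\ge k\}$ be the number of occasions before absorption, and put $S_t=E\,C_{N_t}$. The distribution of $\ell$ is the same in both models. Summing over $k>N_t$ gives

$$
P^\pm(r,\ell>t)=\tfrac14\big[P(\ell>t)\pm\chi(r)\beta S_t\big],
\qquad \theta^+-\theta^-=\tfrac12\beta C_0. \tag{10}
$$

Thus, given $\ell=t$, the initial response function has distribution $\frac14[1\pm\chi(r)\gamma_t]$, where

$$
\gamma_t=\beta\,(S_{t-1}-S_t)/P(\ell=t). \tag{11}
$$

If $\ell=1$, that response function is evaluated only once. The result is a fair coin in both models, whichever action is chosen. Define the *summary* of a unit to be $\ell$, together with $r$ when $\ell\ge2$. Any experiment, even one with adaptive actions and unlimited follow-up, can be simulated from the summaries by a rule that is the same in both models.

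In particular, **if $C_0\ne0$ and $S_t=0$ for all $t\ge1$, the models have different $\theta$ and no experiment distinguishes them.**

The next lemma supplies suitable sequences.

**Lemma 3.** *Let $0<s<1$, $\sigma=\varphi(s)$ and $0<\delta<1$. There is a real sequence with*

$$
|C_k|\le s^k,\qquad |C_0-\delta^{\omega_s}|\le\delta,\qquad |S_t|\le\delta\sigma^t\quad(t\ge1).
$$

*If $\omega_s=0$, there is one with $|C_k|\le s^k$, $C_0=1$, and $S_t=0$ for all $t\ge1$.*

*Proof.* For a polynomial $f$, let

$$
a=\max_{|\zeta|=\sigma}|f(\zeta)|,\qquad b=\max_{|w|\le s}|f(\varphi(w))|.
$$

Then $|f(0)|\le a^{\omega_s}b^{1-\omega_s}$. This is immediate if $0\in K_s$, and otherwise follows from (3) on $\{|\zeta|<\sigma\}\setminus K_s$. Hence

$$
\delta^{\omega_s}|f(0)|\le(\delta a)^{\omega_s}b^{1-\omega_s}\le\delta a+b.
$$

By the Hahn–Banach and Riesz theorems, there are complex measures $\xi$ on $\{|w|\le s\}$ and $\xi'$ on $\{|\zeta|=\sigma\}$, with total variations at most $1$ and $\delta$, such that

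$$
\delta^{\omega_s}f(0)=\int f(\varphi(w))\,d\xi(w)+\int f\,d\xi'
$$

for every polynomial $f$. Set $C_k=\operatorname{Re}\int w^k\,d\xi$. Then $|C_k|\le s^k$. Since $E\,w^{N_t}=\varphi(w)^t$, we have $S_t=\operatorname{Re}\int\varphi^t\,d\xi$. Taking $f(\zeta)=\zeta^t$ for $t\ge0$ gives the other two inequalities.

If $\omega_s=0$, then $|f(0)|\le b$, and the same argument applies with $\xi'=0$. ∎

### 4.2 IDENTIFICATION THRESHOLDS

Say that a clock *identifies $\theta$* if any two models of the binary experiment with that clock and the same observed distribution have the same $\theta$.

**Theorem 3.**

*(a) A clock identifies $\theta$ if $\omega>0$. It does not if $\omega_s=0$ for some $s<1$.*

*(b) The Bernoulli clock identifies $\theta$ if and only if $\rho>1/2$.*

*(c) The Poisson clock identifies $\theta$ if and only if $\lambda<\pi$.*

*Proof.* The positive statements follow from Theorem 1, Eq. (8), and the calculations of Section 3.2.

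Any nonzero summable sequence satisfies (9) with $\nu_k$ proportional to $|C_{k-1}-C_k|$ and a suitable $\beta$. The negative statement in (a) therefore follows from Lemma 3 and Section 4.1.

For (b), redraw $r$ on each occasion, uniformly from $\{0,3\}$ in one model and uniformly from $\{1,2\}$ in the other. Both chains stay unchanged with probability $1/2$, so both are allowed when $\rho\le1/2$. In both, the outcomes are fair coins independent of each other and of the actions. The values of $\theta$ are $0$ and $1/2$.

For (c), let $\lambda\ge\pi$ and put

$$
C_k=\operatorname{Re}\frac1{2\pi}\int_{-\pi}^{\pi}\Big(\frac{iy}{\lambda}\Big)^k(1+e^{iy})\,dy .
$$

Then $C_0=1$. Since $|1+e^{iy}|\le\pi-|y|$, we have $|C_k|\le\pi/((k+1)(k+2))$, so the sequence is summable. For $t\ge1$,

$$
S_t=\operatorname{Re}\frac{e^{-\lambda t}}{2\pi}\int_{-\pi}^{\pi}e^{ity}(1+e^{iy})\,dy=0 .
$$

Section 4.1 now gives two indistinguishable models. ∎

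The transition in (b) is abrupt. At $\rho=1/2$ the two models attain both ends of the single-occasion interval $[0,1/2]$, while any larger $\rho$ guarantees a unique answer.

Part (c) has the character of a sampling theorem, and its constant is the one in Carlson's theorem on entire functions that vanish at the integers. At $\lambda=3$, fewer than 5% of the intervals pass without an update, yet $\theta$ is identified.

### 4.3 THE OPTIMAL EXPONENT

**Theorem 4.** *Fix a clock, and suppose that $n$ independent units are observed.*

*(a) For every moment and every $0<\omega'<\omega$, there is an estimator that uses $O(\log n)$ occasions per unit and has expected absolute error $O(n^{-\omega'/2})$, uniformly over all models with that clock.*

*(b) For every $\omega''>\omega$, there is $c>0$ such that, for all large $n$, every estimator of $\theta$ has expected absolute error at least $c\,n^{-\omega''/2}$ in some model of the binary experiment with that clock. This holds even with adaptive actions and unlimited follow-up.*

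*Hence the minimax error for $\theta$ is $n^{-\omega/2+o(1)}$. For the Bernoulli clock with $\rho>1/2$, it is*

$$
n^{-\left(1-\frac1{2\rho}\right)+o(1)} .
$$

*Proof.* (a) Take $\eta$ from Lemma 2. For $j\le C'\log n$, estimate each probability in $g_j$ by its sample frequency, and set $\hat g_j=0$ for larger $j$. If $C'$ is large enough, then

$$
E\|\hat g-g\|_\eta\le n^{-1/2}\sum_{j\ge1}\frac{j^{k-1}}{(1+\eta)^j}
+\sum_{j>C'\log n}\frac{j^{k-1}}{(1+\eta)^j}=O(n^{-1/2}).
$$

Choose a model with clock $\varphi$ whose sequence $\tilde g$ minimizes $\|\tilde g-\hat g\|_\eta$ to within $n^{-1/2}$, and report its moment. The data take finitely many values, so this choice is measurable. We have

$$
\|\tilde g-g\|_\eta\le2\|\hat g-g\|_\eta+n^{-1/2}.
$$

Lemma 2 and Jensen's inequality give the claim.

(b) By Lemma 1, fix $s$ with $\omega_s<\omega''$. Take the sequence from Lemma 3, and let

$$
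\nu_k=(1-s)s^{k-1},\qquad\beta=(1-s)/2 .
$$

Condition (9) holds, and $P(\ell>t)=E\,s^{N_t}=\sigma^t$. By (11),

$$
|\gamma_t|\le\frac{2\beta\delta}{1-\sigma}\qquad(t\ge2). \tag{12}
$$

The Kullback–Leibler divergence between the distributions $\frac14[1\pm\chi\gamma]$ is $\gamma\log\frac{1+\gamma}{1-\gamma}$, which is at most $3\gamma^2$ for $|\gamma|\le1/2$. The summaries of $n$ units therefore have divergence $O(n\delta^2)$ between the two models.

Take $\delta=c_0n^{-1/2}$, with $c_0$ so small that this divergence is at most $1/2$. By Pinsker's inequality, the results of any experiment under the two models are within total variation distance $1/2$. Every estimator consequently has expected error at least $|\theta^+-\theta^-|/4$ in one of them. By (10),

$$
\theta^+-\theta^-\ge\tfrac12\beta(\delta^{\omega_s}-\delta).
$$

Since $\omega_s<1$, this is at least a constant times $n^{-\omega_s/2}$ for large $n$.

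The minimax statement follows from (a), (b) and (8). When $\omega=0$, its upper bound is trivial. The last formula follows from (4). ∎

**Stationarity does not improve the Bernoulli exponent.** In the models used for (b), replace absorption by a fresh draw from $\mu^\pm$, and start the chain in equilibrium. At most one update occurs between occasions, so the process is a renewal sequence of spells $(r,\ell)$ with mean length $1/(1-\sigma)$. By (10), the two values of $\theta$ differ by

$$
\tfrac12\beta(1-\sigma)\sum_{t\ge0}S_t
=\tfrac12\beta(1-\sigma)\,\delta^{\omega_s}+O(\delta).
$$

The spell lengths, including the full length of the first spell, have the same distribution in both models. Given these lengths, the response functions are independent and governed by (11). Each spell seen thus contributes $O(\delta^2)$ to the divergence. So (b) also holds among stationary models, with $n$ counting the total number of occasions for which units are followed.

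## 5 APPLICATION TO STUDIES WITH SELF-SELECTED TREATMENT

Suppose that subjects choose a treatment $D$ on each occasion and then show an outcome $Y$. An unobserved condition that comes and goes influences both.

Nonparametric panel methods handle permanent confounders through time homogeneity: given the treatment history, the unobservables must have the same distribution on every occasion [Chernozhukov et al., 2013]. This generally fails when treatment follows a changing condition. Proxy methods allow hidden confounding, but require rank or completeness conditions that relate the proxies to the confounder [Miao et al., 2018]. Persistence offers an alternative to both assumptions.

Assume that the state is the only confounder. The probability of outcome $y$ when treatment $d$ is imposed on occasion $0$ is then

$$
P(y^*\mid\hat d^*)=\mu f,\qquad f(u)=p_u(y\mid d).
$$

If $p_u(d)>0$ for all $u$, Theorem 2 identifies this quantity under every clock with $\omega>0$. For the Bernoulli clock there is a closed form in terms of uninterrupted runs of treatment,

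$$
v_j=P(D_1=\cdots=D_j=d,\ Y_j=y).
$$

**Theorem 5.** *Suppose that the state is the only confounder, that it has a Bernoulli clock with $\rho>1/2$, and that $p_u(d)\ge\alpha>0$ for all $u$. Then, for every $m\ge1$,*

$$
\left|P(y^*\mid\hat d^*)-\sum_{j=1}^m(-1)^{j-1}\binom mj v_j\right|
\le\frac{\big(1-(2\rho-1)\alpha\big)^m}{2\rho-1}. \tag{13}
$$

*Proof.* Let $M$ be multiplication by $p_u(d)$. Since $T=\rho I+(1-\rho)Q$, a Neumann series gives $\|T^{-1}\|\le1/(2\rho-1)$. We have

$$
v_j=\mu T(MT)^{j-1}Mf=\mu T(MT)^jT^{-1}f .
$$

By the binomial theorem, the difference in (13) equals $\mu T(I-MT)^mT^{-1}f$. For $\|h\|\le1$,

$$
|(I-MT)h(u)|\le1-\rho\,p_u(d)+(1-\rho)\,p_u(d)\le1-(2\rho-1)\alpha .
$$

Combining the two norm bounds proves (13). ∎

For example, let a condition be present half the time and keep its status with probability $3/4$. Treatment and a positive outcome occur independently given the condition, each with probability $0.8$ when it is present and $0.2$ when it is absent. The treatment has no effect, although comparing treated with untreated subjects gives $0.68-0.32=0.36$. The sums in (13) converge to $1/2$ for both treatments, and so recover the true effect of zero.

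If the condition keeps its status with probability $1/2$, the observations are independent over time. They are then reproduced exactly by a model with no confounder and a true effect of $0.36$. The threshold $1/2$ is therefore sharp for average treatment effects as well.

If some confounding is transient and a randomized assignment is available on each occasion, apply the proof of Theorem 2 with $J$ equal to the average causal effect. The tight bounds are the Balke–Pearl imperfect-compliance bounds, evaluated at $\mathbf p_t$ and averaged over its identified distribution.

## 6 APPLICATION TO LIABILITY JUDGMENT

Consider a fictitious variant of the product-sample case in [Balke and Pearl, 1994]. Each month a distributor mails samples at random ($z_1$) and records whether a short-lived symptom occurs ($y_1$). In the first month,

$$
P(y_1\mid z_1)=0.4,\qquad P(y_1\mid z_0)=0.3 .
$$

A plaintiff received a sample that month and had the symptom. The probability that he would have been spared without it is

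$$
\mathrm{PN}=P(y_0^*\mid\hat z_0^*,z_1,y_1)=\theta/0.4,
$$

where $\theta$ is the probability that the symptom follows the mailing. The first month's data give only $0.25\le\mathrm{PN}\le1$.

Suppose the court accepts that there is no carry-over, and that the response to a mailing is determined by a state with a Bernoulli clock. Follow-up supplies

$$
a_j=P(Y_0=y_1,\ Y_j=y_0\mid Z_0=z_1,\ Z_j=z_0)=\mu(f\,T^jh).
$$

Here $f$ indicates the states that give $y_1$ under $z_1$, and $h$ those that give $y_0$ under $z_0$, so that $\theta=\mu(fh)$. Expanding the identity $(I-T/\rho)^m=\big(-\frac{1-\rho}{\rho}\big)^mQ^m$ gives

$$
\theta=\sum_{j=1}^m(-1)^{j-1}\binom mj\frac{a_j}{\rho^j}
+\Big(-\frac{1-\rho}{\rho}\Big)^m\mu(f\,Q^mh). \tag{14}
$$

The last factor lies between $0$ and $P(y_1\mid z_1)$. The sums are thus alternately upper and lower bounds, and they converge geometrically when $\rho>1/2$.

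With $\rho=0.8$ and two follow-up months, Eq. (14) and the first month's bounds give the following intervals, rounded outward.

| Follow-up data | Bounds on PN |
|---|---|
| $a_1=0.296,\ a_2=0.2928$ | $[0.70,\ 0.77]$ |
| $a_1=0.136,\ a_2=0.1648$ | $[0.25,\ 0.27]$ |

Both rows can occur. They arise when the response function is redrawn each month with probability $0.2$ from its initial distribution, which is $(0.4,0.3,0.2,0.1)$ in the first row and $(0.6,0.1,0,0.3)$ in the second. Under a more-likely-than-not standard, the plaintiff wins in the first case and loses in the second. In neither case has any characteristic of the susceptible individuals been measured.

## 7 CONCLUSION

This paper has turned temporal persistence into a quantitative assumption and determined its consequences. When the persistence index is positive, repeated observation yields the bounds that would follow from measuring the hidden state, whatever its dimension. In the binary experiment the same index gives the minimax exponent, and identification has the exact thresholds $\rho=1/2$ and $\lambda=\pi$.

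The results exclude carry-over effects. The clock must be justified by subject knowledge, since Section 5 shows that a model violating it can imitate one that satisfies it. The rates in Theorem 4 concern moments and the counterfactuals they express, not the general endpoints in (7). For clocks with $\omega=0$ but $\omega_s>0$ for all $s<1$, we have ruled out every polynomial rate, but have settled identification only in the Bernoulli and Poisson cases.

## References

[Alexandrovich et al., 2016] G. Alexandrovich, H. Holzmann and A. Leister. Nonparametric identification and maximum likelihood estimation for hidden Markov models. *Biometrika* 103.

[Balke and Pearl, 1994] A. Balke and J. Pearl. Counterfactual probabilities: computational methods, bounds and applications. *Uncertainty in Artificial Intelligence* 10.

[Brown and Purves, 1973] L. D. Brown and R. Purves. Measurable selections of extrema. *Annals of Statistics* 1.

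[Chernozhukov et al., 2013] V. Chernozhukov, I. Fernández-Val, J. Hahn and W. Newey. Average and quantile effects in nonseparable panel models. *Econometrica* 81.

[Dawid, 2000] A. P. Dawid. Causal inference without counterfactuals. *Journal of the American Statistical Association* 95.

[Donoho and Liu, 1991] D. Donoho and R. Liu. Geometrizing rates of convergence, II. *Annals of Statistics* 19.

[Gassiat et al., 2016] E. Gassiat, A. Cleynen and S. Robin. Inference in finite state space non parametric hidden Markov models and applications. *Statistics and Computing* 26.

[Gassiat et al., 2020] E. Gassiat, S. Le Corff and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *Journal of Machine Learning Research* 21.

[Heise, 1969] D. Heise. Separating reliability and stability in test-retest correlation. *American Sociological Review* 34.

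[Hu and Shum, 2012] Y. Hu and M. Shum. Nonparametric identification of dynamic models with unobserved state variables. *Journal of Econometrics* 171.

[Jaeger, 2000] H. Jaeger. Observable operator models for discrete stochastic time series. *Neural Computation* 12.

[Miao et al., 2018] W. Miao, Z. Geng and E. Tchetgen Tchetgen. Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105.

[Mörters and Peres, 2010] P. Mörters and Y. Peres. *Brownian Motion*. Cambridge University Press.

[Mueller et al., 2021] S. Mueller, A. Li and J. Pearl. Causes of effects: learning individual responses from population data. arXiv:2104.13730.

[Pearl, 2000] J. Pearl. *Causality*. Cambridge University Press.

[Polyanskiy et al., 2017] Y. Polyanskiy, A. T. Suresh and Y. Wu. Sample complexity of population recovery. *Conference on Learning Theory*.

[Ransford, 1995] T. Ransford. *Potential Theory in the Complex Plane*. Cambridge University Press.

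[Tian and Pearl, 2000] J. Tian and J. Pearl. Probabilities of causation: bounds and identification. *Annals of Mathematics and Artificial Intelligence* 28.

[Zaffalon et al., 2023] M. Zaffalon, A. Antonucci, R. Cabañas, D. Huber and D. Azzimonti. Efficient computation of counterfactual bounds. arXiv:2307.08304.
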